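\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\usepackage[T1]{fontenc}
\usepackage{tikz}

\newcommand{\E}{\mathbb{E}}
\newcommand{\LPD}{L_{\mathrm{PD}}}
\newcommand{\LM}{L_{\mathrm{M}}}
\newcommand{\Lacc}{L_{\mathrm{acc}}}
\newcommand{\Lloop}{L_{\mathrm{loop}}}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{assumption}{Assumption}

\title{The Limits of Persuasion and Delegation\\ in Algorithm-Assisted Decisions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the model of Xu (2024), a principal designs a public prediction of a binary state and then either takes a binary action or delegates to a biased, privately informed agent. We ask how much further she could reduce her expected error cost by committing to an arbitrary mechanism without transfers. We determine the largest possible reduction exactly for every distribution of the agent's bias, assuming that he is Bayesian, that the bias is drawn independently, and that the two players' signals are independent given the state. We obtain three sharp comparisons. (1) If the agent's cutoff odds are known to be $\kappa\ge1$ times the principal's, the cost can fall by a factor arbitrarily close to $\kappa$, and by no more. (2) For any fixed prior and signals, this factor averages less than $2$ over biases spread log-uniformly on $[1,K]$, and the constant $2$ is optimal as $K\to\infty$. (3) If the bias is private and generates logit choices with slope $h>1$, no mechanism removes more than a share $(h-1)h^{-h/(h-1)}$ of the cost, whatever the median bias. This share is optimal, and for $h\le1$ nothing can be gained. Requiring either maximal prediction accuracy or a human in the loop destroys the guarantee in (2), and the one in (3) for every $h>1$.
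\end{abstract}

\section{Introduction}

An organization that uses a predictive algorithm must decide what to show its staff and which cases to leave to them. \citet{xu} studies these two choices together when the staff member has private information and weighs errors differently from the organization. The best policy in that model may withhold information, and it may take the decision away from the human. But an organization could do much else. It could ask for the human's opinion first, offer a choice among classifiers, or override decisions at random. How much is lost by using only persuasion and delegation?

Consider a stylized version of Xu's child protection example. An agency wants to minimize its number of errors on $909$ reports, of which $9$ involve maltreatment. The algorithm flags all $9$, and all $9$ worry the social worker. Among the other $900$, the algorithm flags $9$ and the worker is worried by $100$, independently, so that one report is in both groups. The worker regards a needless investigation as ten times worse than a missed case. His odds of maltreatment never exceed $9$ to $1$, whatever he is shown, so he never investigates. The agency's own odds never exceed $1$ to $1$. Hence the best combination of persuasion and delegation makes $9$ errors.

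Now let the worker choose, before seeing the flag, between passing a report to the algorithm and dismissing it. Passed reports are investigated if flagged, and dismissed reports are investigated with probability $1/800$. On the reports that worry him, passing costs him $10$ and dismissing costs him about $10.24$. He passes those and dismisses the others. The expected number of errors falls from $9$ to $2$.

This paper determines how large such improvements can be. We keep binary states, binary actions, and conditionally independent signals. We let the signals have arbitrary distributions, and we let the agent's bias be either known or private. We compare the best persuasion and delegation policy with the best mechanism without transfers, in terms of the principal's expected cost of errors.

Our first step is a lower bound on the cost of every mechanism. Proposition~\ref{prop:normal} shows that a mechanism has only one advantage over a public signal: at the two extreme realizations, it can pay for some errors in advance in order to exaggerate the odds that the agent faces. Proposition~\ref{prop:exact} turns this into an exact formula for the largest improvement under any distribution of the bias. Binary signals suffice to approach it. When the agent's cutoff odds are known to be $\kappa\ge1$ times the principal's, the worst-case factor is $\kappa$. This is also the guarantee of revealing everything and always delegating.

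The remaining results show that such large improvements are exceptional. Proposition~\ref{prop:logit} bounds the improvement using only the elasticities of the agent's two error rates. For a logit agent with slope $2$, no mechanism removes more than a quarter of the cost, however biased he is. Propositions~\ref{prop:known} and~\ref{prop:average} return to a known bias. For fixed prior and signals, the improvement factor averages less than $2$ over log-uniform $\kappa\in[1,K]$, and we find its exact worst-case average for each $K$. Finally, Proposition~\ref{prop:policy} shows that neither of these two guarantees survives if the principal has only one of the two tools.

We draw on the literatures on delegation and on persuasion. In delegation problems \citep{am}, \citet{km} and \citet{ab} give conditions under which randomization or money burning does not help. In persuasion problems \citep{kg} with a privately informed receiver and two actions, \citet{kmzl} and \citet{gs} give conditions under which eliciting the receiver's information does not help. With many actions and $n$ receiver types, \citet{cs} show that public signals guarantee exactly a $1/n$ share of the optimal payoff. In these persuasion models the receiver always has the last word, whereas our benchmark can overrule him. The idea of reading a menu as a signal, which starts the proof of Proposition~\ref{prop:normal}, comes from the equivalences of \citet{kz} and \citet{kms}. In our setting it applies directly to menus that contain both constant actions. Our task is to handle all other menus while respecting the limit on the algorithm's information.

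That a principal can create incentives by acting against the evidence is known from \citet{katt}, for an agent who always wants the same action, and from \citet{kw}, for committees. Our examples use the same idea. Among studies of human--machine collaboration, \citet{amw} optimize disclosure and automation using measured responses to predictions, and \citet{fht} study the persuasion of logit receivers. To our knowledge, earlier work does not determine the gap between Xu's policies and the optimal mechanism.

\section{Problem Setting}

A principal (she) and an agent (he) face a state $\Theta\in\{0,1\}$ with common prior $\mu=\Pr(\Theta=1)\in(0,1)$. One action in $\{0,1\}$ is taken. The algorithm has access to a \emph{maximal signal} $X$, and the agent privately observes a signal $S$. Both take values in standard Borel spaces. An \emph{environment} consists of the prior and the distributions of the signals in each state.

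\subsection{Preferences and Losses}

The principal loses $c_0>0$ from action $1$ in state $0$ (a false positive), $c_1>0$ from action $0$ in state $1$ (a false negative), and nothing otherwise. Her \emph{loss} is the expectation of this cost. Put $w_0=(1-\mu)c_0$ and $w_1=\mu c_1$. In examples we specify $w_0$ and $w_1$ directly, since the prior can produce any ratio between them and their scale does not affect ratios of losses.

The agent is Bayesian, with costs $Bc_0$ and $c_1$. We call $B\in(0,\infty)$ his \emph{bias}. He observes $B$, and the principal knows its distribution. Throughout, \emph{odds} are posterior odds of state $1$ multiplied by $c_1/c_0$. Thus the principal's cutoff is $1$ and the agent's is $B$. As in \citet{xu}, he breaks ties in her favor.

\begin{assumption}\label{ass}
The signals $X$ and $S$ are independent given $\Theta$, and $B$ is independent of $(\Theta,X,S)$.
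\end{assumption}

We maintain this assumption outside Appendix~\ref{app}. Xu's model is the case of binary signals and constant $B$.

A \emph{cell} $(a,b)$ is a realization of one or more signals whose likelihoods in states $0$ and $1$, multiplied by $w_0$ and $w_1$, are $a$ and $b$. On this cell, action $1$ costs $a$ and action $0$ costs $b$. Letting an agent who observes the cell decide costs $\delta(a,b)=a\,d(b/a)$, where $\delta(0,b)=0$ and
\begin{equation}\label{eq:d}
d(z)=\begin{cases} z+(1-z)\Pr(B<z), & 0\le z\le 1,\\ 1+(z-1)\Pr(B>z), & z\ge1.\end{cases}
\end{equation}
Note that $d(z)$ lies between $1$ and $z$. Writing $d(z)=1-(1-z)\Pr(B\ge z)$ for $z\le1$ and $d(z)/z=1-(1-1/z)\Pr(B\le z)$ for $z\ge1$, we also obtain
\begin{align}
d(y)&\ge d(z) &&\text{if } z\le1 \text{ and } y\ge z,\label{eq:low}\\
d(y)/y&\ge d(z)/z &&\text{if } z\ge1 \text{ and } 0<y\le z.\label{eq:high}
\end{align}

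\subsection{Policies and Mechanisms}

A \emph{feasible public signal} is a garbling of $X$. Consider one of its realizations, with likelihoods $p$ and $q$ in states $0$ and $1$. If $S$ has densities $g_0,g_1$ in the two states with respect to a measure $\nu$, then delegating at this realization costs
\[
\ell_D(p,q)=\int\delta\big(w_0\,p\,g_0(s),\,w_1\,q\,g_1(s)\big)\,\nu(\mathrm ds).
\]
This function is homogeneous of degree one and vanishes when $p=0$ or $q=0$. The principal may also act herself, so the realization costs her
\[
\ell(p,q)=\min\{w_0p,\ w_1q,\ \ell_D(p,q)\}.
\]
The \emph{persuasion and delegation loss} $\LPD$ is the infimum, over feasible public signals, of the integral of $\ell$ over realizations. When $X$ is binary, feasibility only confines the posteriors to an interval and two realizations suffice. So $\LPD$ is the value of Xu's design problem in Xu's model.

A \emph{mechanism} is any procedure without transfers in which the principal observes $X$, communicates with the agent, and selects an action by a rule to which she has committed. It may be random and may have many rounds. Each plan of the agent results in a \emph{test}, that is, a probability of action $1$ for each value of $X$. By Assumption~\ref{ass}, both players evaluate a test only through
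\[
(f,t)=\big(\Pr(\text{action }1\mid\Theta=0),\ \Pr(\text{action }1\mid\Theta=1)\big),
\]
and the available pairs do not depend on $(S,B)$. A mechanism is therefore a \emph{menu} of such pairs. After observing $s$, the agent picks a pair to maximize $w_1g_1(s)\,t-Bw_0g_0(s)f$. Taking the closed convex hull of the menu keeps his choices optimal, and favorable tie-breaking can only lower the loss. We thus let $\LM$ be the infimum of the loss over nonempty compact convex menus of tests.

Clearly $\LM\le\LPD$. The \emph{gain} in an environment is $1-\LM/\LPD$, the share of the loss that mechanisms can remove. We set it to zero when $\LPD=0$.

The \emph{ROC curve} $r(f)$ of a signal is the largest $t$ among its tests with false positive rate $f$. It is concave and satisfies $r(f)\ge f$. We use the following theorem of \citet{blackwell}: with two states, one signal is a garbling of another if and only if its ROC curve is everywhere weakly lower.

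\subsection{Modeling Choices}

\paragraph{Commitment.} Under persuasion and delegation, the principal commits only to the signal and then does what is best given its realization. The benchmark lets her keep information private and commit to actions that she knows to be wrong. Our upper bounds on the gain hold in spite of this extra power.

\paragraph{Measuring decision quality.} Ratios of payoffs change when a constant is added to the payoffs. We use the loss relative to knowing the state, which has no such ambiguity. With $c_0=c_1=1$ it is the error rate.

\section{Value of General Mechanisms}

We first associate a feasible public signal with each mechanism and bound the mechanism's loss in terms of that signal.

\begin{proposition}[Lower bound for every mechanism]\label{prop:normal}
For every mechanism there are a feasible public signal and random variables $\tau,\sigma\in[0,1]$ such that the loss of the mechanism is at least
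\begin{equation}\label{eq:normal}
\E\big[(1-\tau)w_0p+\ell_D(\tau p,q)\big]+\int_J\ell_D(p_u,q_u)\,\mathrm du+\E\big[(1-\sigma)w_1q'+\ell_D(p',\sigma q')\big].
\end{equation}
Here the signal has a high realization with probabilities $(p,q)$ in the two states, a low realization with probabilities $(p',q')$, and an interval $J$ of other realizations with densities $(p_u,q_u)$. Any of the three parts may have probability zero.
\end{proposition}

\begin{figure}[htb]
\centering
\begin{tikzpicture}[scale=5]
\draw[->] (0,0)--(1.08,0) node[right]{$f$};
\draw[->] (0,0)--(0,1.08) node[left]{$t$};
\draw[dotted] (0,0)--(1,1);
\draw[gray] (0,0)--(0.15,0.55)--(0.45,0.9)--(1,1);
\node[gray] at (0.22,0.78) {$r$};
\draw[very thick] (0.15,0.1)--(0.25,0.55)--(0.5,0.82)--(0.8,0.87);
\draw[red,thick,dashed] (0,0)--(0.25,0.55);
\draw[red,thick,dashed] (0.5,0.82)--(1,1);
\fill (0.15,0.1) circle (0.01) node[right]{\small$\gamma(u_0)$};
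\fill (0.25,0.55) circle (0.01) node[right]{\small$\gamma(u_L)$};
\fill (0.5,0.82) circle (0.01) node[below right]{\small$\gamma(u_H)$};
\fill (0.8,0.87) circle (0.01) node[below right]{\small$\gamma(u_1)$};
\end{tikzpicture}
\caption{The frontier of a menu (thick). Replacing its ends by the dashed chords gives the ROC curve of a feasible public signal.}\label{fig}
\end{figure}

\begin{proof}
Let $r$ be the ROC curve of $X$. The menu lies in the convex set $R=\{(f,t)\in[0,1]^2:t\le r(f)\}$. If it lies strictly below the diagonal, translate it upward until it touches the diagonal. This leaves the agent's ranking of its points unchanged, lowers the loss, and keeps it in $R$. Since we use no feasibility property other than containment in $R$, we may assume that the menu has a point with $t\ge f$.

\emph{Step 1: the loss of a menu.} Call a point of the menu undominated if no other point has weakly smaller $f$ and weakly larger $t$. The undominated points form a concave arc, possibly a single point, along which both coordinates strictly increase. Write it as $\gamma(u)=(f(u),t(u))$ with $u=f+t\in[u_0,u_1]$. Then $\gamma$ is Lipschitz, $t(u)$ is concave, and almost everywhere $\dot f,\dot t>0$ and $\dot f+\dot t=1$.

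We may take the agent's choice to lie on this arc. Moving forward at $u$ changes his objective at the rate $w_1g_1(s)\dot t(u)-Bw_0g_0(s)\dot f(u)$. This is also his benefit from action $1$ after a public realization with likelihoods $\dot\gamma(u)$. The same holds for the principal with $1$ in place of $B$, so ties are broken in the same way. As $\dot t/\dot f$ is nonincreasing, he moves through exactly those $u$ at which he would take action $1$. His false positive rate is $f(u_0)$ plus the integral of $\dot f$ over these $u$. His false negative rate is $1-t(u_1)$ plus the integral of $\dot t$ over the others. Averaging over $(S,B)$, the loss equals
\begin{equation}\label{eq:menu}
w_0f(u_0)+\int_{u_0}^{u_1}\ell_D(\dot\gamma(u))\,\mathrm du+w_1\big(1-t(u_1)\big).
\end{equation}

\emph{Step 2: the signal.} Let $u^*$ maximize $t(u)-f(u)$. The maximum is nonnegative. Let $u_L$ maximize $t(u)/u$ on $[u_0,u^*]$, with $u_L=0$ if $u_0=0$. Let $u_H$ maximize $(1-f(u))/(2-u)$ on $[u^*,u_1]$, with $u_H=2$ if $u_1=2$. Relabeling both the states and the actions maps $(f,t)$ to $(1-t,1-f)$ and exchanges these two definitions.

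Define a curve $(\hat f(u),\hat t(u))$, $u=\hat f+\hat t\in[0,2]$, as follows. It runs straight from $(0,0)$ to $\gamma(u_L)$, follows $\gamma$ up to $u_H$, and runs straight to $(1,1)$; see Figure~\ref{fig}. We claim that $\hat t$ is concave. By symmetry it suffices to check the junction at $u_L$, when $0<u_L<2$. If $u_L<u^*$, the right derivative there is at most $t(u_L)/u_L$, by the choice of $u_L$. If $u_L=u^*$, the left derivative is at least $1/2$, because $t(u^*)\ge f(u^*)$. The right derivative is then at most $1/2$, because $\hat t-\hat f=2\hat t-u$ is maximal at $u^*$.

Consider the signal on $[0,2]$ with distribution functions $\hat f$ and $\hat t$ in states $0$ and $1$. Its likelihood ratio is nonincreasing, so by the Neyman--Pearson lemma our curve traces its ROC curve. The curve lies in $R$, by convexity. Blackwell's theorem shows that the signal is feasible. Merging the realizations along each chord gives $(p,q)=\gamma(u_L)$ and $(p',q')=(1,1)-\gamma(u_H)$. The others have densities $(p_u,q_u)=\dot\gamma(u)$ on $J=(u_L,u_H)$.

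\emph{Step 3: the two ends.} We show that, for a suitable $\tau$,
\begin{equation}\label{eq:end}
w_0f(u_0)+\int_{u_0}^{u_L}\ell_D(\dot\gamma(u))\,\mathrm du=\E\big[(1-\tau)w_0p+\ell_D(\tau p,q)\big].
\end{equation}
If $u_L=u_0$, take $\tau=0$. Otherwise $p,q>0$. For almost every $u\in(u_0,u_L)$, concavity and the choice of $u_L$ give
\[
\dot t(u)\ge\frac{t(u_L)-t(u)}{u_L-u}\ge\frac{t(u_L)}{u_L}=\frac q{p+q}.
\]
Hence $\dot t/\dot f\ge q/p$, and we can write $\dot\gamma(u)=\omega(u)\,(\tau(u)p,\,q)$ with $\omega(u)=\dot t(u)/q$ and $\tau(u)\in(0,1]$. Integrating each coordinate over $(u_0,u_L)$ gives
\[
\int\omega(u)\,\mathrm du=1-\frac{t(u_0)}q\le1,\qquad \int\omega(u)\tau(u)\,\mathrm du=1-\frac{f(u_0)}p .
\]
Draw $u$ with density $\omega$ and put $\tau=\tau(u)$. With the remaining probability put $\tau=0$. Then $\E[(1-\tau)p]=f(u_0)$, and \eqref{eq:end} follows from the homogeneity of $\ell_D$ and $\ell_D(0,q)=0$. The relabeled argument gives $\sigma$ at the other end. Thus \eqref{eq:menu} equals \eqref{eq:normal}.
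\end{proof}

To interpret \eqref{eq:normal}, look at the high realization. At $\tau=0$ the principal takes action $1$ herself, and at $\tau=1$ she delegates. In between, she incurs a share $1-\tau$ of the false positives whatever the agent does. He is then responsible only for the rest, and behaves as if the odds were $1/\tau$ times higher. These odds may exceed any that the algorithm can produce. The trade is worthwhile only if exaggerating the odds sharply reduces the loss from delegation.

\begin{corollary}\label{cor:beta}
Suppose that $\beta\in[0,1]$ satisfies
\begin{equation}\label{eq:cond}
\min\{\ell_D(\tau p,q),\ \ell_D(p,\tau q)\}\ge(\tau-\beta)\,\ell_D(p,q)
\end{equation}
for all $p,q>0$ and $\tau\in(0,1]$. Then the gain is at most $\beta$.
\end{corollary}

\begin{proof}
Condition \eqref{eq:cond} holds trivially if $p$, $q$, or $\tau$ is zero. Since $\ell_D\ge0$,
\[
(1-\tau)w_0p+\ell_D(\tau p,q)\ge\big(1-\tau+\max\{\tau-\beta,0\}\big)\ell(p,q)\ge(1-\beta)\ell(p,q).
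\]
The low realization is symmetric, and $\ell_D\ge\ell$ on $J$. So \eqref{eq:normal} is at least $(1-\beta)\LPD$.
\end{proof}

We can now state the main result. With $d$ as in \eqref{eq:d}, define
\[
\beta_+(B)=\sup_{1\le z\le y}\ \frac zy\left(1-\frac{d(y)}{d(z)}\right),\qquad \beta(B)=\max\{\beta_+(B),\ \beta_+(1/B)\}.
\]
These numbers depend only on the distribution of $B$.

\begin{proposition}[Exact worst-case gain]\label{prop:exact}
For every distribution of the bias, the supremum of the gain over all environments equals $\beta(B)$. The supremum is unchanged if both signals are required to be binary.
\end{proposition}

\begin{proof}
We begin with the upper bound. Take a cell with $a,b>0$, and put $z=b/a$ and $y=z/\tau$. The inequality $\delta(\tau a,b)\ge(\tau-\beta_+(B))\,\delta(a,b)$ is equivalent to
\[
\tau\big(1-d(y)/d(z)\big)\le\beta_+(B).
\]
This holds by definition when $z\ge1$ and by \eqref{eq:low} when $z<1$. Cells with $ab=0$ have $\delta(a,b)=0$. Integrating over $S$ gives the first half of \eqref{eq:cond}. Relabeling states and actions replaces $B$ by $1/B$ and gives the second half. Corollary~\ref{cor:beta} applies with $\beta=\beta(B)$.

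For the matching examples, take $z>1$ and $m>0$, and define the environment $\mathcal E(z,m)$ by $w_0=2(1+m)$ and $w_1=z$, with the following binary signals. In state $1$, $X=S=1$. In state $0$, $X=1$ with probability $1/2$ and $S=1$ with probability $1/(1+m)$. We claim that
\begin{equation}\label{eq:example}
\LPD=\min\{1+m,\,d(z)\},\qquad \LM\le(1-\tau)(1+m)+\tau\,d(z/\tau)\quad\text{for all }\tau\in(0,1].
\end{equation}
Every realization of a feasible signal has $q\le2p$. Action $0$ costs $zq\ge d(z)q$, and action $1$ costs $2(1+m)p\ge(1+m)q$. Delegation costs $\delta(2p,zq)$, which is at least $d(z)q$ by \eqref{eq:high}. Since $q$ integrates to one, $\LPD\ge\min\{1+m,d(z)\}$, and revealing $X$ attains this value.

Next, offer two tests. The first takes action $X$. The second takes action $0$ if $X=1$, and takes action $1$ with probability $1-\tau$ if $X=0$. They correspond to the points $(1/2,1)$ and $((1-\tau)/2,0)$. By \eqref{eq:menu}, the loss is $(1-\tau)(1+m)+\delta(\tau,z)$. This proves \eqref{eq:example}.

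Now fix $1\le z\le y$. If $d(z)=1$, the corresponding term of $\beta_+(B)$ is at most zero. Otherwise choose $m=d(z)-1$ and $\tau=z/y$. By \eqref{eq:example}, the gain is at least $(z/y)(1-d(y)/d(z))$. The relabeled environments do the same for $\beta_+(1/B)$.
\end{proof}

\begin{corollary}\label{cor:known}
\textup{(i)} If $B=\kappa\ge1$ is constant, then $\LPD\le\kappa\LM$, and no smaller factor works for all binary signals.
\textup{(ii)} We have $\LPD=\LM$ in every environment if and only if $(z-1)\Pr(B>z)$ and $(z-1)\Pr(1/B>z)$ are both nondecreasing on $[1,\infty)$.
\end{corollary}

\begin{proof}
In (i), $d(z)=z$ for $z<\kappa$ and $d(z)=1$ for $z\ge\kappa$. The positive terms of $\beta_+(B)$ are $(z-1)/y$ with $1<z<\kappa\le y$. Hence $\beta_+(B)=1-1/\kappa$, while $\beta_+(1/B)=0$. Part (ii) restates $\beta(B)=0$.
\end{proof}

With a known bias $\kappa\ge1$, revealing $X$ and always delegating costs at most $\kappa\min\{a,b\}$ on each cell of $(X,S)$, and every mechanism costs at least $\min\{a,b\}$ there. So in the worst case, Xu's optimal policy has no better guarantee than the naive one. The next two sections show that the comparison changes once the environment cannot be tuned to a single cutoff.

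\section{Comparative Statics on the Gain}

A large improvement in \eqref{eq:example} requires an agent who falls just short of acting, and whose behavior changes abruptly when the odds rise. We first limit how abruptly he responds. We then let his cutoff vary while the environment stays fixed.

\subsection{Responsiveness of the Agent}

Let $\phi_0(x)$ and $\phi_1(x)$ be the agent's false positive and false negative rates when he decides after a public realization with odds $x$. Then $\phi_0$ is nondecreasing and $\phi_1$ is nonincreasing. We say that his error rates have \emph{elasticity at most $h$} if
\[
\phi_0(\tau x)\ge\tau^h\phi_0(x)\quad\text{and}\quad\phi_1(x/\tau)\ge\tau^h\phi_1(x)\qquad\text{for all }x>0,\ \tau\in(0,1].
\]
A \emph{logit agent} with median bias $\kappa>0$ and slope $h>0$ has $\Pr(B>z)=1/(1+(z/\kappa)^h)$. His probability of action $1$ is a logistic function of his log odds, with slope $h$. Define $\beta_h=0$ for $h\le1$ and
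\[
\beta_h=\max_{0\le\tau\le1}(\tau-\tau^h)=(h-1)\,h^{-h/(h-1)}\qquad\text{for }h>1.
\]

\begin{proposition}[Bounded elasticity]\label{prop:logit}
If the agent's error rates have elasticity at most $h$, then the gain is at most $\beta_h$. This applies to a logit agent with slope $h$ in every environment. His worst-case gain converges to $\beta_h$ as $\kappa\to\infty$.
\end{proposition}

\begin{proof}
For the first claim we may assume $h\ge1$, since the hypothesis weakens as $h$ grows. With $x=w_1q/(w_0p)$ we have $\ell_D(p,q)=w_0p\,\phi_0(x)+w_1q\,\phi_1(x)$. Therefore
\[
\ell_D(\tau p,q)=\tau w_0p\,\phi_0(x/\tau)+w_1q\,\phi_1(x/\tau)\ge\tau^h\ell_D(p,q)\ge(\tau-\beta_h)\ell_D(p,q).
\]
The bound on $\ell_D(p,\tau q)$ is symmetric, so Corollary~\ref{cor:beta} applies.

A logit agent satisfies $\Pr(B>z/\tau)\ge\tau^h\Pr(B>z)$ and $\Pr(B<\tau z)\ge\tau^h\Pr(B<z)$. Averaging over $S$ in each state gives elasticity at most $h$. For the limit, only $h>1$ needs proof. Put $z=c\kappa$ and $y=z/\tau$. As $\kappa\to\infty$,
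\[
\frac{d(y)}{d(z)}\longrightarrow\frac1\tau\cdot\frac{1+c^h}{1+(c/\tau)^h},
\]
which tends to $\tau^{h-1}$ as $c\to\infty$. Thus $\liminf_{\kappa\to\infty}\beta_+(B)\ge\tau-\tau^h$ for every $\tau\in(0,1]$, and Proposition~\ref{prop:exact} completes the proof.
\end{proof}

For example, $\beta_{3/2}=4/27$ and $\beta_2=1/4$. The hypothesis is stated entirely in terms of error rates, so using it does not require separating the agent's bias from his information. It must, however, also hold at odds that the algorithm cannot produce.

These constants are familiar from selfish routing. For integer $h\ge2$, the number $1/(1-\beta_h)$ is the price of anarchy for polynomial delays of degree $h-1$ \citep{rough}. More generally, $\beta_+$ has the form of the parameter of \citet{css}, applied to the function $x\mapsto d(1/x)$.

\subsection{Size of a Known Bias}

Now fix the environment, and write $\LPD(\kappa)$ and $\LM(\kappa)$ for the losses when the bias is known to equal $\kappa\ge1$. The case $\kappa\le1$ is symmetric. Delegating a cell costs
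\[
\delta^\kappa(a,b)=\begin{cases}a,&b\ge\kappa a,\\ b,&b<\kappa a.\end{cases}
\]
This is at most $b$ and is nondecreasing in $\kappa$. Hence the corresponding $\ell_D^\kappa$ and $\LPD(\kappa)$ are nondecreasing in $\kappa$, and by \eqref{eq:menu} so is $\LM(\kappa)$. The next result says that the optimal mechanism cannot beat a running average of $\LPD$.

\begin{proposition}\label{prop:known}
In every environment and for every known bias $\kappa\ge1$,
\begin{equation}\label{eq:running}
\LM(\kappa)\ge\frac1\kappa\left(\LPD(1)+\int_1^\kappa\LPD(k)\,\mathrm dk\right).
\end{equation}
For each $z>1$, equality holds for all $\kappa\ge1$ in the environment $\mathcal E(z,z-1)$.
\end{proposition}

\begin{proof}
Put $k(\tau)=\max\{1,\tau\kappa\}$. Every cell satisfies
\[
\delta^\kappa(\tau a,b)\ge\tau\,\delta^{k(\tau)}(a,b),\qquad (1-\sigma)b+\delta^\kappa(a,\sigma b)\ge\delta^\kappa(a,b).
\]
Consider the first inequality. If $b<\kappa\tau a$, its left side is $b$, which suffices. Otherwise its left side is $\tau a$, and $\delta^{k(\tau)}(a,b)\le a$ because either $b\ge k(\tau)a$ or $b<a$. In the second inequality, the left side is $b$ if $\sigma b<\kappa a$. Otherwise it is at least $a=\delta^\kappa(a,b)$.

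Take the signal from Proposition~\ref{prop:normal}, and let $Q(k)$ be the cost of delegating all its realizations except the high one to an agent with bias $k$. Integrate the two inequalities over $S$ and use $Q(\kappa)\ge Q(k(\tau))$. Then \eqref{eq:normal} is at least
\[
\E\Big[(1-\tau)\big(w_0p+Q(\kappa)\big)+\tau\big(\ell_D^{k(\tau)}(p,q)+Q(k(\tau))\big)\Big]
\ge\E\big[(1-\tau)\LPD(\kappa)+\tau\LPD(k(\tau))\big].
\]
The right side of \eqref{eq:running} equals $\int_0^1\LPD(k(v))\,\mathrm dv$. Split this integral at any $\tau$. By monotonicity it is at most $\tau\LPD(k(\tau))+(1-\tau)\LPD(\kappa)$, which proves \eqref{eq:running}.

In $\mathcal E(z,z-1)$, \eqref{eq:example} gives $\LPD(\kappa)=1$ for $\kappa\le z$ and $\LPD(\kappa)=z$ for $\kappa>z$. For $\kappa\le z$, equality follows from $\LM\le\LPD$. For $\kappa>z$, taking $\tau=z/\kappa$ in \eqref{eq:example} gives $\LM(\kappa)\le z(\kappa+1-z)/\kappa$, which is the right side of \eqref{eq:running}.
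\end{proof}

A mechanism can therefore do much better than persuasion and delegation only at biases just above a steep rise in $\LPD$. There cannot be many such biases.

\begin{proposition}[A factor of two on average]\label{prop:average}
For every $K>1$ and every environment with $\LPD(1)>0$,
\[
\frac1{\ln K}\int_1^K\frac{\LPD(\kappa)}{\LM(\kappa)}\,\frac{\mathrm d\kappa}\kappa\ \le\ \frac{2\ln\frac{K+1}2}{\ln K}\ <\ 2 .
\]
For every $K$, the first inequality is an equality in some environment with binary signals.
\end{proposition}

\begin{proof}
Let $I(\kappa)=\LPD(1)+\int_1^\kappa\LPD(k)\,\mathrm dk$. By Proposition~\ref{prop:known},
\[
\int_1^K\frac{\LPD(\kappa)}{\kappa\LM(\kappa)}\,\mathrm d\kappa\le\int_1^K\frac{I'(\kappa)}{I(\kappa)}\,\mathrm d\kappa=\ln\frac{I(K)}{I(1)}.
\]
With an unbiased agent, revealing $X$ and delegating is optimal, so $I(1)$ is the integral of $\min\{a,b\}$ over the cells of $(X,S)$. Using the same policy at every bias shows that $I(K)$ is at most the integral of
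\[
\min\{a,b\}+\int_1^K\delta^k(a,b)\,\mathrm dk .
\]
On a cell with odds $z\in[1,K]$, this equals $z(K+1-z)\min\{a,b\}$. On other cells it equals $K\min\{a,b\}$. Both coefficients are at most $(K+1)^2/4$, which proves the bound. In $\mathcal E(z,z-1)$ with $z=(K+1)/2$, \eqref{eq:running} is an equality and $I(K)/I(1)=(K+1)^2/4$.
\end{proof}

In this average, the principal knows $\kappa$ and tailors both the policy and the mechanism to it. Since $\LPD/\LM\ge1$, Markov's inequality shows that an improvement by a factor of at least $C>1$ is available on at most a $1/(C-1)$ share of $[1,K]$, measured on the logarithmic scale.

\section{Policy Restrictions and Performance Guarantees}

\citet{xu} shows that requiring maximal accuracy or a human in the loop can strictly hurt the principal. One might hope that the restricted policies still satisfy guarantees like those above, with worse constants. They do not. Let $\Lacc$ be the least loss when $X$ must be revealed and delegation is optional. Let $\Lloop$ be the infimum of the loss when the signal can be designed and delegation is mandatory.

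\begin{proposition}[Both tools are needed]\label{prop:policy}
Fix $z\ge1$ and $n\ge z$. Let $w_0=(n+1)^2/n$ and $w_1=zw_0$, and let each of $X,S\in\{0,1\}$ equal the state with probability $n/(n+1)$ in both states. For every distribution of the bias,
\[
\min\{\Lacc,\Lloop\}\ge1+d(z).
\]
If $\E[B]$ and $\E[1/B]$ are finite, then $\LPD\to2$ as $n\to\infty$.
\end{proposition}

\begin{proof}
The four cells are
\[
\begin{array}{c|cc}
 & S=0 & S=1\\ \hline
X=0 & (n,\ z/n) & (1,\ z)\\
X=1 & (1,\ z) & (1/n,\ zn).
\end{array}
\]
Every procedure loses at least $1$ on each of the two cells with $X\ne S$.

Suppose that $X$ is revealed. After $X=0$, either direct action costs at least $z\ge d(z)$, and delegation costs at least $d(z)$. After $X=1$, the loss is at least $1$. Suppose instead that delegation is mandatory. After $S=0$, the agent's odds are at most $z$ under any feasible signal, and the total weight of state $1$ is at least $z$. By \eqref{eq:high}, the loss there is at least $d(z)$. After $S=1$, the loss is at least $1$.

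To use both tools, put $\varepsilon=n^{-1/2}$. When $X=1$, send a high message with probability $1-\varepsilon$ and take action $1$. This costs at most $1+1/n$. In all other cases, send a low message and delegate. The agent then faces the cells
\[
(1+\varepsilon/n,\ z+\varepsilon zn)\qquad\text{and}\qquad(n+\varepsilon,\ z/n+\varepsilon z).
\]
Since $\E[B]<\infty$, we have $d(y)\to1$ as $y\to\infty$, so the cost of the first cell tends to $1$. Markov's inequality gives $d(y)\le(1+\E[1/B])\,y$ for $y\le1$, so the cost of the second tends to $0$.
\end{proof}

\begin{corollary}
\textup{(i)} For a logit agent with slope $h>1$ and median bias $\kappa\ge1$, the supremum of $\min\{\Lacc,\Lloop\}/\LPD$ over environments is at least $(\kappa+3)/4$.
\textup{(ii)} For each $K>e$, there is an environment in which the average of this ratio over a known, log-uniform bias in $[1,K]$ exceeds $K/(2e\ln K)$.
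\end{corollary}

\begin{proof}
In (i), both moments are finite. Take $z=\kappa$, so that $d(z)=(\kappa+1)/2$. In (ii), take $z=K/e$. The biases in $(z,K]$ have probability $1/\ln K$. At each of them the ratio is at least $(1+z)/\LPD(K)$, which tends to $(1+z)/2$ as $n\to\infty$.
\end{proof}

Consider again a logit agent with slope $2$. Persuasion and delegation together are always within a factor $4/3$ of the best mechanism. Either tool alone can be worse by a factor proportional to the median bias, even if the principal picks the better tool for the environment.

\section{Discussion and Future Work}

We have determined how far the joint design of a prediction and a delegation rule can be improved by any mechanism without transfers. With a known bias, a menu of two tests can be better by almost the whole bias factor, and it can make use of an agent who never acts under any feasible prediction. The improvement is bounded independently of the size of the bias when the agent's error rates have bounded elasticity, and on log-uniform average over known biases. These bounds give a reason to study Xu's class of policies even when richer ones are available.

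Our results concern one Bayesian agent, two states, and two actions. The argument relies on a menu having a one-dimensional frontier, and we do not know what replaces it with more states or actions. We also treat variation in the agent's choices as variation in his private cutoff. Whether people respond to menus as this interpretation predicts is an empirical question. Finally, Appendix~\ref{app} shows that conditional independence cannot be dropped, and it would be useful to have bounds that degrade gradually with the dependence between the signals.

\appendix

\section{The Role of Conditional Independence}\label{app}

Fix $z>1$ and let $w_0=w_1=z$. Let $X$ be uniform on $\{1,\dots,N\}$ and independent of the state. In state $0$, with probability $1-1/z$ independently of $X$, the agent observes $S=X$. In all other cases he observes $S=\varnothing$.

Any garbling of $X$ is independent of the pair consisting of the state and the event $S=\varnothing$. So at every public realization, and per unit of its probability, either direct action costs $z$ and delegation costs $d(z)\le z$. The best persuasion and delegation policy loses $d(z)$.

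Now ask the agent to name $X$, and take action $0$ exactly when he is right. If he has seen $X$, he knows that the state is $0$ and names it. Otherwise he is right with probability $1/N$. The loss is $1+(z-1)/N$, so the improvement factor approaches $d(z)$ as $N\to\infty$. For a logit agent with median bias $\kappa>1$ and any slope, choosing $z=\kappa$ gives the factor $(\kappa+1)/2$. Without conditional independence, therefore, the factor has no bound that depends on the slope alone.

\end{document}
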